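# A Short Proof of a Corrected Limit Theorem for a Functional-Coefficient VAR Model of Dynamic Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Liu (2021) state an asymptotic normality theorem for a two-stage local linear estimator in a VAR model of conditional quantiles with functional coefficients. We show that its hypotheses contradict one another, so the printed statement holds only vacuously. Once the contradiction is removed by centering the regressors, its covariance formula is false. We then give a short proof of a corrected theorem. The rate and bias are unchanged, and the covariance is that of the infeasible estimator which observes the lagged quantiles. The corrected theorem assumes the lag representation underlying the first stage, a compactly supported smoothing variable, and regularity conditions that are partly stronger than the original ones. It covers first-stage bandwidths of order $n^{-\eta}$ with $1/5<\eta<1/3$, and lag lengths $m=n^{o(1)}$ with $m/\log n\to\infty$. It does not cover the original choice $m\asymp n^{1/7}$.

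**Keywords:** Dynamic quantiles; Functional coefficients; Generated regressors; Local linear estimation; Martingales.

**JEL Classification:** C14, C32, C58.

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) were given autoregressive dynamics by Engle and Manganelli (2004) and, for several series, by White, Kim and Manganelli (2015). The lagged quantiles in these models are unobserved regressors. Xiao and Koenker (2009) estimated such regressors by a preliminary long autoregression, and Cai and Xu (2008) studied functional coefficients with observed regressors. Cai and Liu (2021), henceforth CL, combined the two approaches. Their Theorem 2.1 gives a normal limit for the resulting estimator. Its proof uses ten auxiliary results, six of them proved in a supplement, and ends with an appeal to the argument of Cai and Xu (2008). We refer throughout to the version dated July 27, 2021, and have not seen its supplements or any later revision.

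Our aim is a simpler proof of that theorem. This cannot be achieved at full strength in a useful sense, because the statement needs correction. We establish three results.

First, the hypotheses are inconsistent for every lag length (Proposition 2.1). This proves the printed statement in a few lines, but only vacuously. Second, after the offending hypothesis is repaired by centering, the conclusion fails for an i.i.d. sequence with CL's own tuning rates (Proposition 2.2). Third, the conclusion holds under Assumption C below when one term is deleted from the covariance (Theorem 2.1). The third result falls short of the generality intended by CL. It takes their lag representation as a hypothesis, requires compact support and some further regularity, and narrows the range of the first-stage bandwidth. It also requires a lag length that grows more slowly than any power of $n$.

The proof is short because the quantile scores are martingale differences, so that mixing is needed only for one variance bound. One linearization lemma and one convexity lemma then serve both stages. No central limit theorem for mixing arrays, preliminary consistency proof or count of zero residuals is needed.

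The ingredients have precedents. The closest is Mammen, Rothe and Schienle (2012), who showed for mean regression with i.i.d. data that a nonparametric first stage acts only through an average of its errors. Bhattacharya (2020) treats quantile regression after a parametric first stage. Our convexity lemma is a form of the arguments in Hjort and Pollard (1993) and Koenker and Zhao (1996), the latter also used by CL. Uniform Bahadur representations of the type in Lemma A.4 appear in Kong, Linton and Xia (2010) and Guerre and Sabbah (2012). The chaining argument is standard (van de Geer, 2000), and the Fourier treatment of kernel sums follows Parzen (1962) and Bierens (1983).

Section 2 presents the model, the estimator and the results, and Section 3 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_k$ for the $L_k$ norm, and $C$ for a constant that may change from line to line.

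## 2 The Functional-Coefficient VAR Model and Its Estimator

### 2.1 Model Setup

Let $(u_{1t},\dots,u_{\kappa t})$ be the responses, let $U_t=(|u_{1t}|,\dots,|u_{\kappa t}|)^\top$, and let $Z_t$ be a scalar smoothing variable. Let $\mathcal F_{t-1}$ be generated by $Z_t$ and by all responses and smoothing variables before time $t$. Fix $\tau\in(0,1)$, and let $q_{it}$ be the $\tau$th quantile of $u_{it}$ given $\mathcal F_{t-1}$. The model is
$$q_{it}=g_i(Z_t)^\top X_t,\qquad X_t=(1,q_{1,t-1},\dots,q_{\kappa,t-1},U_{t-1}^\top)^\top. \tag{1}$$
The first stage rests on the representation
$$q_{it}=\alpha_{i0}(Z_t)+\sum_{l\ge1}\alpha_{il}(Z_t)^\top U_{t-l}, \tag{2}$$
which is equation (11) of CL. We omit $i$ whenever one equation is fixed.

**Remark 2.1.** Representation (2) is a restriction, since iterating (1) generally produces coefficients that also depend on $Z_{t-1},Z_{t-2},\dots$. It holds for stable constant-coefficient models and for models without lagged quantiles. It also allows some varying network coefficients. For example, let $\kappa=2$, let the first equation be stable with constant coefficients, and let $q_{2,t-1}$ appear in neither equation. The second equation may then load on $q_{1,t-1}$ through any function of $Z_t$.

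### 2.2 Two-stage Estimation Procedure

Put $\psi(x)=\tau-1(x<0)$ and $\rho(x)=x\psi(x)$. For a lag length $m=m_n\ge1$, let
$$W_t=(1,U_{t-1}^\top,\dots,U_{t-m}^\top)^\top,\qquad \alpha=(\alpha_0,\alpha_1^\top,\dots,\alpha_m^\top)^\top.$$

**Step One.** For each equation and each $t>m$, set $\hat q_t=W_t^\top\hat\delta_0$, where $(\hat\delta_0,\hat\delta_1)$ minimizes
$$\sum_{m<s\le n,\ s\ne t}\rho\big(u_s-W_s^\top\{\delta_0+\delta_1(Z_s-Z_t)\}\big)K\Big(\frac{Z_s-Z_t}{h_1}\Big). \tag{3}$$

**Step Two.** Form $\hat X_t$ by substituting these estimates into $X_t$. Set $\hat g(z_0)=\hat\Theta_0$, where $(\hat\Theta_0,\hat\Theta_1)$ minimizes
$$\sum_{m+1<t\le n}\rho\big(u_t-\hat X_t^\top\{\Theta_0+\Theta_1(Z_t-z_0)\}\big)K\Big(\frac{Z_t-z_0}{h_2}\Big). \tag{4}$$

Write $\mu_2=\int x^2K(x)\,dx$ and $\nu_0=\int K(x)^2dx$, and let $f_z$ be the density of $Z_t$.

### 2.3 Properties of the Original Statement

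Let $E_z$ denote expectation given $Z_t=z$. Put $p_t=f_{u|Z,W}(W_t^\top\alpha(Z_t))$ and $\mathbf j=(0,1_\kappa^\top,0_\kappa^\top)^\top$. The matrices used by CL are
$$\Omega(z)=E_z[X_tX_t^\top],\qquad \Omega^*(z)=E_z[f_{u|Z,X}(q_t)X_tX_t^\top],$$
$$D^*(z)=E_z[p_tW_tW_t^\top],\qquad \Gamma_{20}=\mathbf j\,E_{z_0}[p_tq_tW_t^\top].$$
An omitted argument means $z_0$. Their theorem asserts that
$$\sqrt{nh_2}\Big(\hat g-g-\frac{h_2^2\mu_2}{2}g''\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\tau(1-\tau)\nu_0}{f_z(z_0)}\,\Omega^{*-1}\big[\Omega+\Gamma_{20}D^{*-1}\Gamma_{20}^\top\big]\Omega^{*-1}\Big). \tag{5}$$
We have dropped their centering term $o_p(h_2^2)$, which is immaterial because $h_2\asymp n^{-1/5}$. Their hypotheses can be summarized as follows.

- **B1–B3.** The functions $\alpha$ and $g$ are $C^2$, and $f_z$ is continuous with $f_z(z_0)>0$. The density $f_{u|Z,W}$ is everywhere positive, bounded and Lipschitz. The kernel is a bounded symmetric density with bounded support.
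- **B4.** The data are strictly stationary and strongly mixing, with $\sum_k k^b\alpha_{\rm mix}(k)^{1-2/\delta}<\infty$ for some $\delta>2$ and $b>1-2/\delta$.
- **B5.** For some $\varpi_1,\varpi_2>0$ and large $n$, $P(\max_{t\le n}u_t^2>n^{\varpi_1})\le\exp(-n^{\varpi_2})$.
- **B6.** The eigenvalues of $B_n=n^{-1}\sum_{t=m+1}^nW_tW_t^\top$ are asymptotically bounded away from zero and infinity, and $\max_t\|W_t\|^2\le Cm$.
- **B7–B8.** The matrices $E_z[W_tW_t^\top]$ and $D^*(z)$ are positive definite and continuous near $z_0$, and $E\|U_t\|^{2\delta^*}<\infty$ for some $\delta^*>\delta$.
- **B9.** $h_2\asymp n^{-1/5}$, $h_1=o(h_2)$, $nh_1\to\infty$ and $mh_1\to0$.
- **B10–B11.** The densities of $(Z_0,Z_l)$ given $(U_0,U_l)$, $l\ge1$, are uniformly bounded, and $n^{1/2-\delta/4}h_2^{\delta/\delta^*-1/2-\delta/4}=O(1)$.

**Proposition 2.1.** *No process satisfies B3, B4, B6, B8 and B9, whatever the sequence $m$.*

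The upper eigenvalue bound fails for growing $m$ because the entries of $W_t$ have positive means. The natural repair, which we call **B6′**, imposes B6 on the centered vector $\tilde W_t$ obtained by replacing each $U_{t-l}$ by $U_{t-l}-EU_t$. Centering changes neither the estimator nor the covariance in (5).

**Proposition 2.2.** *Let $\kappa=1$ and $u_t=c(Z_t+e_t)$ with $c>0$, where $\{Z_t\}$ and $\{e_t\}$ are independent i.i.d. sequences. Let $Z_t$ have a continuous density on $[0,1]$ that is positive at $z_0\in(0,1)$, and let $e_t$ have density $\tau(1-\tau)\exp\{-\rho(x)\}$. Use the Epanechnikov kernel with $m\asymp n^{1/7}$, $h_1\asymp n^{-3/10}$ and $h_2\asymp n^{-1/5}$, and break ties among minimizers equivariantly in $c$.*

*Then (1), (2), B1–B5, B6′ and B7–B11 hold for every $c$, but (5) holds for at most one $c$.*

The reason is that the estimated coefficient on $q_{t-1}$ does not depend on the units of $u_t$, whereas its variance in (5) does.

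### 2.4 Large Sample Theory

**Assumption C.** Model (1) holds, and the following conditions hold for every equation $i$.

**C1.** Given $\mathcal F_{t-1}$, the error $\varepsilon_{it}=u_{it}-q_{it}$ has a density that is bounded and Lipschitz, with nonrandom constants. Its value at zero is denoted by $f_{it}$.

**C2.** The process $\{Z_t,(u_{it},q_{it},f_{it})_{i\le\kappa}\}$ is strictly stationary and strongly mixing, with $\sum_k\alpha_{\rm mix}(k)^{1-2/\delta}<\infty$ for some $\delta>2$. All moments of $u_{it}$ are finite.

**C3.** $Z_t\in[0,1]$, and $f_z$ is bounded away from zero on $[0,1]$ and continuous at $z_0\in(0,1)$. The pair $(Z_{t-1},Z_t)$ has a bounded density.

**C4.** Representation (2) holds with $C^2$ coefficients. For some $\beta<1$, all $l$ and all $z\in[0,1]$, $\|\alpha_{il}(z)\|\le C\beta^l$ and $\|\alpha_{il}''(z)\|\le C$. The function $g_i$ is $C^2$ near $z_0$.

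**C5.** For large $n$, the smallest eigenvalue of $D_i(z)=E_z[f_{it}W_tW_t^\top]$ is at least $m^{-C}$ on $[0,1]$. The matrices $\Omega(z)$ and $\Omega^*(z)$ are continuous at $z_0$, and $\Omega^*(z_0)$ is positive definite.

**C6.** $K$ is a symmetric Lipschitz density supported in $[-1,1]$. Moreover, $h_2\asymp n^{-1/5}$, $h_1\asymp n^{-\eta}$ with $1/5<\eta<1/3$, $m=n^{o(1)}$ and $m/\log n\to\infty$.

**Remark 2.2.** Assumption C is stronger than the original conditions in several ways. It conditions on the whole past, includes $q_{it}$ and $f_{it}$ in the mixing process, and restricts the kernel and tuning parameters. It also imposes conditions over the whole support of $Z_t$, because Step One is evaluated there. On the other hand, it drops B6 and B11 and asks less in place of B5, B10 and the mixing rate. The Epanechnikov kernel and both bandwidth rates of CL are covered, with, for instance, $m=\lceil\log^2n\rceil$.

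**Theorem 2.1.** (Asymptotic Normality) *Under Assumption C, for any measurable choice of minimizers in (3) and (4),*
$$\sqrt{nh_2}\Big(\hat g(z_0)-g(z_0)-\frac{h_2^2\mu_2}{2}g''(z_0)\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\tau(1-\tau)\nu_0}{f_z(z_0)}\,\Omega^{*-1}\Omega\,\Omega^{*-1}\Big).$$

**Remark 2.3.** The extra term in (5) enters where CL identify the first-stage error with its value at $z_0$, just before their Lemma A.8. However, $\hat X_t$ contains the first-stage fit at $Z_{t-1}$, and the kernel in (4) localizes only $Z_t$. Under C3 the first-stage errors therefore average out, as Lemma A.5 shows.

**Remark 2.4.** Assumption C can be satisfied. Take the process in Proposition 2.2 with uniform $Z_t$, and tune as in C6. Only the eigenvalue bound needs comment. Here $f_t$ is constant, $W_t$ is independent of $Z_t$, and for $v_0\in\mathbb R$ and $v\in\mathbb R^m$,
$$E\{(v_0,v^\top)W_t\}^2=(v_0+E|u_t|\,1_m^\top v)^2+\operatorname{Var}(|u_t|)\|v\|^2\ge\frac{v_0^2+\|v\|^2}{Cm}.$$

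## 3 Conclusion

The limit theorem of CL is vacuous as printed and false after centering. Under Assumption C, their two-stage estimator has the stated rate and bias, and the first stage contributes nothing to the limiting covariance. Two questions are not settled here. One is whether the corrected limit holds for $m\asymp n^{1/7}$. The other is how to estimate (1) when representation (2) fails.

## Appendix: Mathematical Proofs

### Proof of Proposition 2.1

B9 gives $m=o(n)$, and B4 gives ergodicity. The first column of $B_n$ contains the $m$ entries $n^{-1}\sum_{t=m+1}^n|u_{t-l}|$, $1\le l\le m$. Each is at least $n^{-1}\sum_{s=m}^{n-m}|u_s|$, which tends to $E|u_t|>0$ almost surely. Hence
$$\lambda_{\max}(B_n)\ge\sqrt m\,\{E|u_t|+o(1)\}.$$
Thus B6 forces $m$ to be bounded, and then forces $\max_t\|W_t\|$ to be bounded. But $u_t$ has unbounded support by B3, so ergodicity gives $\max_t\|W_t\|\to\infty$ almost surely. □

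### Proof of Proposition 2.2

*The hypotheses.* Since $P(e_t<0)=\tau$, we have $q_t=cZ_t$. Thus (1) and (2) hold with $g(z)=(cz,0,0)^\top$ and $\alpha(z)=(cz,0,\dots,0)^\top$. The data are i.i.d. with exponential tails. Each of $X_t$ and $W_t$ is independent of $Z_t$ and has linearly independent entries. The conditional densities in $\Omega^*$, $D^*$ and $\Gamma_{20}$ all equal the constant $f=\tau(1-\tau)/c$. These facts give B1–B5 and B7–B9, and B11 holds with $\delta=3$ and $\delta^*=4$.

The log density of $e_t$ is 1-Lipschitz, so the likelihood of $|u_t|$ given $Z_t=z$ varies over $z\in[0,1]$ by a factor of at most $\exp(1)$. Bayes' formula and independence over time give B10.

For B6′ we use Burkholder's inequality: a sum of $N$ martingale differences bounded in $L_k$, $k\ge2$, has $L_k$ norm $O(\sqrt N)$. Let $\tilde B_n$ be the version of $B_n$ built from $\tilde W_t$. Each entry of $\tilde B_n-E\tilde B_n$ is $n^{-1}$ times such a sum, and $\|\tilde W_t\|^2-1$ is a sum of $m$ i.i.d. terms. Therefore, for every $k$,
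$$E\|\tilde B_n-E\tilde B_n\|^4=O(m^4/n^2),\qquad P\big(\max_t\|\tilde W_t\|^2>Cm\big)=O(nm^{-k}).$$
Both bounds are summable when $k>14$. Since $E\tilde B_n=(1-m/n)\operatorname{diag}\{1,\operatorname{Var}(|u_t|)I_m\}$, the Borel–Cantelli lemma gives B6′ almost surely.

*The conclusion.* Compare the estimator at scale $c$ with that at scale 1. In (3), the response is multiplied by $c$ and the span of the regressors is unchanged. So $\hat q_t$ is multiplied by $c$, and $\hat X_t$ by $\operatorname{diag}(1,c,c)$. By (4), $\hat g$ is multiplied by $\operatorname{diag}(c,1,1)$. The second coordinate of the left side of (5) therefore does not depend on $c$.

Now put $D=E[W_tW_t^\top]$. Then
$$\Omega^*=f\Omega,\qquad D^*=fD,\qquad \Gamma_{20}=fcz_0\,\mathbf j\,EW_t^\top.$$
Because $EW_t$ is the first column of $D$, we have $EW_t^\top D^{-1}EW_t=1$. It follows that
$$\Gamma_{20}D^{*-1}\Gamma_{20}^\top=fc^2z_0^2\,\mathbf j\mathbf j^\top.$$
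Also, $(\Omega^{-1})_{22}=\omega/c^2$ for some $\omega>0$ that does not depend on $c$. The variance that (5) assigns to the second coordinate is thus
$$\frac{\nu_0}{f_z(z_0)}\Big\{\frac{\omega}{\tau(1-\tau)}+\frac{z_0^2\omega^2}{c}\Big\}.$$
This is strictly decreasing in $c$, so (5) cannot hold for two values of $c$. □

### Notation and Lemmas

Assumption C is in force from now on. The letter $\ell$ denotes a deterministic sequence $n^{o(1)}\ge1$, which may change between uses.

- We write $x\lesssim y$ if $\|x\|\le\ell y$ with probability tending to one, simultaneously over any free indices such as $t$, $z$ and $\theta$.
- We write $x\ll y$ if $x\lesssim n^{-c}y$ for some $c>0$.
- A sequence is *predictable* if its term at time $t$ is $\mathcal F_{t-1}$-measurable.

All dimensions are $n^{o(1)}$, so bounds may be checked entry by entry. The sequences $Z_t$, $W_t$, $X_t$ and $f_t$ are predictable. By C1, $\psi(\varepsilon_t)$ has conditional mean zero and conditional variance $\tau(1-\tau)$. By iterated expectations, $\Omega^*(z)=E_z[f_tX_tX_t^\top]$.

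Put $N_j=nh_j$, $r=N_1^{-1/2}$ and $a=N_2^{-1/2}$. Condition C6 gives
$$h_1^2\ll a\asymp h_2^2\asymp n^{-2/5}\ll r\ll n^{-1/3}\ll h_1. \tag{6}$$
By C2 and C4, $u_t$ and $q_t$ have all moments. Their maxima over $t\le n$ therefore have expectation $O(n^{1/k})$ for every $k$. Also, $E\max_t|q_t-W_t^\top\alpha(Z_t)|\le Cn\beta^m$. Markov's inequality gives
$$W_t\lesssim1,\qquad X_t\lesssim1,\qquad q_t-W_t^\top\alpha(Z_t)\lesssim n^{-2}. \tag{7}$$

We use three standard results.

1. *Davydov's inequality* (Hall and Heyde, 1980, Corollary A.2). If real variables $Y,Y'$ are measurable for $\sigma$-fields with mixing coefficient $\alpha_{\rm mix}$, then $|\operatorname{Cov}(Y,Y')|\le8\alpha_{\rm mix}^{1-2/\delta}\|Y\|_\delta\|Y'\|_\delta$.
2. *The martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1). A row sum of martingale differences converges to $\mathcal N(0,\Sigma)$ if the summed conditional covariances tend in probability to the constant $\Sigma$ and the summed fourth moments tend to zero.
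3. *Freedman's inequality* (Freedman, 1975, Theorem 1.6). If $M$ is a sum of martingale differences bounded by $b$, and $\langle M\rangle$ is the sum of their conditional variances, then $P(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2bx)\}$.

The last result is applied as follows. Consider at most $n^Ce^L$ martingale sums, with $L\ge1$. Suppose that their summands have predictable bounds $\lesssim1$ and that $\langle M\rangle\lesssim v$. Delete the summands whose predictable bound exceeds $\ell$, and take a union bound. This gives, simultaneously for all the sums,
$$M\lesssim\sqrt{vL}+L. \tag{8}$$
Apart from the event on which the assumed bounds fail, the exceptional probability can be made at most $1/n$.

**Lemma A.1.** *Let $Y_t$ be a complex-valued function, the same for every $t$, of the process in C2 at times $t-m-1,\dots,t$. Then*
$$\Big\|\sum_t(Y_t-EY_t)\Big\|_2\le C\sqrt{nm}\,\|Y_t\|_\delta. \tag{9}$$
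*If $\|Y_t\|_\delta\lesssim1$, $h=h_n>0$, and $\phi$ is a fixed Lipschitz function with compact support, then, uniformly in $z$,*
$$\sum_t\Big\{\phi\Big(\frac{Z_t-z}{h}\Big)Y_t-E\Big[\phi\Big(\frac{Z_t-z}{h}\Big)Y_t\Big]\Big\}\lesssim\sqrt n. \tag{10}$$

*Proof.* For (9), apply Cauchy–Schwarz at lags up to $m+1$ and Davydov's inequality at longer lags.

For (10), note that $\phi,\phi'\in L_2$. By Plancherel and Cauchy–Schwarz, $\phi(x)=\int\hat\phi(\omega)e^{\iota\omega x}d\omega$ with $\hat\phi\in L_1$, where $\iota=\sqrt{-1}$. The supremum over $z$ of the modulus in (10) is at most
$$\int|\hat\phi(\omega)|\,\Big|\sum_t\big\{Y_te^{\iota\omega Z_t/h}-E[Y_te^{\iota\omega Z_t/h}]\big\}\Big|\,d\omega.$$
By (9), its expectation is $\lesssim\sqrt n$. □

Take $Y_t=1$ and $\phi\ge1_{[-2,2]}$ in (10). Since $f_z$ is bounded and $\sqrt n\ll N_1$,
$$\#\{t\le n:|Z_t-z|\le2h_j\}\lesssim N_j,\qquad j=1,2. \tag{11}$$

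**Lemma A.2.** *Let $G(\theta)$ be a subgradient at $\theta$ of a convex function, and let $H$ be symmetric with smallest eigenvalue $\lambda>0$. Suppose that $\|G(\theta)-H(\theta-\theta^*)\|<\lambda\varrho$ whenever $\|\theta-\theta^*\|=\varrho$. Then every minimizer is within $\varrho$ of $\theta^*$.*

*Proof.* At each $\theta$ on the sphere, $G(\theta)^\top(\theta-\theta^*)>0$. By the subgradient inequality, the function is strictly larger at every farther point of the ray from $\theta^*$ through $\theta$ than it is at $\theta$. □

The next lemma linearizes the score in both stages. The shifts $d_t$ in it may depend on the whole sample.

**Lemma A.3.** *Let $N\le n$, $0<\sigma,\epsilon\le1$ and $1\le A\le N\sigma$ be deterministic. Let $w_t\in\mathbb R$ and $v_t\in\mathbb R^p$ be predictable, with $p=n^{o(1)}$ and*
$$w_t\lesssim1,\qquad v_t1(w_t\ne0)\lesssim1,\qquad \sum_t|w_t|\lesssim N.$$
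*Call a real sequence $(d_t)$ admissible if there is a function $\vartheta:[0,1]\to\mathbb R^p$, bounded by $\sigma$ and with Lipschitz constant at most $\sigma A$, such that $|d_t-v_t^\top\vartheta(Z_{t-1})|\le\epsilon$ whenever $w_t\ne0$. Then, simultaneously for all admissible sequences,*
$$\sum_tw_t\{\psi(\varepsilon_t-d_t)-\psi(\varepsilon_t)+f_td_t\}\lesssim N(\epsilon+\sigma^2)+\sqrt{N\sigma A}. \tag{12}$$
*The bound is also simultaneous over $n^C$ choices of $(w,v)$ that satisfy the hypotheses simultaneously.*

*Proof.* Set $w_t=0$ from the first time at which $|w_t|$, $\|v_t\|1(w_t\ne0)$ or $N^{-1}\sum_{s\le t}|w_s|$ exceeds a suitable $\ell$. This preserves predictability and changes nothing with probability tending to one. By treating positive and negative parts separately, we may also assume $w_t\ge0$.

Let $F_t$ be the conditional distribution function of $\varepsilon_t$, and put
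$$M(d)=\sum_tw_t\{1(\varepsilon_t<d_t)-F_t(d_t)\}.$$
The left side of (12) equals
$$M(0)-M(d)-\sum_tw_t\{F_t(d_t)-F_t(0)-f_td_t\}.$$
By C1, the last sum is $\lesssim N(\sigma^2+\epsilon^2)$. It remains to show that $M(d)-M(0)\lesssim N\epsilon+\Lambda$, where $\Lambda=\sqrt{N\sigma A}$.

Choose $J\ge0$ with $2^J\le\sqrt{N\sigma/A}<2^{J+1}$. Then $J=O(\log n)$, $2^JA\le\Lambda$ and $2^{-J}N\sigma\le2\Lambda$.

Put $\vartheta_0=0$. For $1\le j\le J$, divide $[0,1]$ into $\lceil2^jA\rceil$ equal intervals. On each interval, let $\vartheta_j$ be the value of $\vartheta$ at the left endpoint, rounded to the lattice $p^{-1}2^{-j}\sigma\mathbb Z^p$. Then $\sup_z\|\vartheta(z)-\vartheta_j(z)\|\le2^{1-j}\sigma$. As $\vartheta$ varies, the logarithm of the number of possible pairs $(\vartheta_{j-1},\vartheta_j)$ is $\lesssim2^jA$.

Put $d_t^j=v_t^\top\vartheta_j(Z_{t-1})$. For each fixed pair, $M(d^j)-M(d^{j-1})$ is a martingale sum whose conditional variances total $\lesssim2^{-j}N\sigma$. By (8), all these sums are $\lesssim\Lambda$. Adding over $j$ gives $M(d^J)-M(0)\lesssim\Lambda$.

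Finally, $|d_t-d_t^J|\le\zeta:=\epsilon+2^{1-J}\sigma\ell$ whenever $w_t\ne0$. Monotonicity of the indicators and the bound on the density give
$$M(d^J-\zeta)-C\ell N\zeta\le M(d)\le M(d^J+\zeta)+C\ell N\zeta.$$
By (8) again, $M(d^J\pm\zeta)-M(d^J)\lesssim\sqrt{N\zeta\Lambda}+\Lambda$. Since $N\zeta\lesssim N\epsilon+\Lambda$, the claim follows. □

For the first stage, fix an equation. For $z\in[0,1]$, put $x_s=(Z_s-z)/h_1$, $k_s(z)=K(x_s)$ and $V_s(z)=(1,x_s)^\top\otimes W_s$. With sums over $m<s\le n$, define
$$S(z)=\frac1{N_1}\sum_sk_sV_s\psi(\varepsilon_s),\qquad \hat H(z)=\frac1{N_1}\sum_sk_sf_sV_sV_s^\top,\qquad H(z)=E\hat H(z).$$
Let $\bar S$ be the piecewise linear interpolant of $S$ on the grid of mesh $n^{-3}$.

**Lemma A.4.** (Bahadur representation) *We have $H(z)^{-1}\lesssim1$, $S(z)\lesssim r$ and $S(z)-\bar S(z)\ll a$, and the Lipschitz constant of $\bar S$ is $\lesssim r/h_1$. With $P_t=H(Z_t)^{-1}(W_t^\top,0^\top)^\top$,*
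$$\hat q_t-q_t-P_t^\top S(Z_t)\ll a. \tag{13}$$

*Proof.* By a change of variables,
$$H(z)=\frac{n-m}{n}\int K(x)\begin{pmatrix}1&x\\x&x^2\end{pmatrix}\otimes D_i(z+h_1x)\,f_z(z+h_1x)\,dx,$$
where the integral is over $z+h_1x\in[0,1]$. For large $n$ this range contains $[0,1]$ or $[-1,0]$, so C3 and C5 give $H(z)^{-1}\lesssim1$.

The functions $K_j(x)=x^jK(x)$ are Lipschitz. For neighboring grid points $z,z'$, apply (8) to $N_1S(z)$ and to $N_1h_1\{S(z)-S(z')\}/(z-z')$. Their summands are $\lesssim1$ by (7), and their conditional variances total $\lesssim N_1$ by (11). Thus $\bar S\lesssim r$, and its Lipschitz constant is $\lesssim r/h_1$. Moving $z$ by at most $n^{-3}$ changes each of $k_sV_s$ and $k_sV_sV_s^\top$ by $\lesssim n^{-2}$. In particular, $S-\bar S\lesssim1/n$.

Now write (3) at a general center $z$, with parameter $\theta=(\delta_0-\alpha(z),\,h_1\{\delta_1-\alpha'(z)\})$. The residual is $\varepsilon_s-d_s$, where
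$$d_s=V_s(z)^\top\theta+W_s^\top\{\alpha(z)+\alpha'(z)(Z_s-z)\}-q_s.$$
The loss divided by $N_1$ has the subgradient
$$G(\theta)=-N_1^{-1}\sum_{s\ne t}k_sV_s\psi(\varepsilon_s-d_s).$$

Put $\theta^*=H(z)^{-1}S(z)$. Choose $\sigma=\ell r$ so that $\|\theta^*\|+a\le\sigma$ for all $z$, with probability tending to one. Let $z'$ be a grid point nearest to $z$. For $\|\theta\|\le\sigma$ and $k_s(z')\ne0$, Taylor's theorem and (7) give
$$d_s-V_s(z')^\top\theta\lesssim h_1^2.$$
Apply Lemma A.3 with $w_s$ an entry of $k_s(z')V_s(z')$, $v_s=V_s(z')$, $\vartheta\equiv\theta$, $N=N_1$, $A=1$ and $\epsilon=\ell h_1^2$. Moving between $z'$ and $z$ costs $\lesssim1/n$, and restoring the term $s=t$ costs $\lesssim1/N_1$. Hence, uniformly in $z$, $t$ and $\|\theta\|\le\sigma$,
$$G(\theta)+S(z)-\hat H(z)\theta\lesssim h_1^2+r^{3/2}.$$

By (10), $\{\hat H(z)-H(z)\}\theta\lesssim r\sqrt n/N_1$. By (6), both this quantity and $r^{3/2}$ are $\ll n^{-1/2}$. Therefore
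$$G(\theta)-H(z)(\theta-\theta^*)\lesssim h_1^2+n^{-1/2}\ll a.$$
Lemma A.2, with $\varrho=\ell(h_1^2+n^{-1/2})$ for a large enough $\ell$, shows that every minimizer satisfies $\hat\theta-\theta^*\ll a$. Set $z=Z_t$, multiply by $(W_t^\top,0^\top)$ and use (7) to obtain (13). □

**Lemma A.5.** *Let $y_t$ be a function, the same for every $t$, of the process in C2 at times $t-1$ and $t$. Suppose that $|y_t|\le C\|X_t\|\,1(|Z_t-z_0|\le h_2)$. Then, for each equation,*
$$\frac1{N_2}\sum_ty_t(\hat q_{t-1}-q_{t-1})\ll a.$$

*Proof.* By (7) and (11), the remainder in (13) contributes $\ll a$. The sum $\sum_ty_tP_{t-1}^\top S(Z_{t-1})$ consists of $n^{o(1)}$ terms of the form
$$Q=\frac1{N_1}\sum_{s,t}\xi_sc_tK_j\Big(\frac{Z_s-Z_{t-1}}{h_1}\Big),\qquad j\in\{0,1\}.$$
Here $\xi_s$ is an entry of $W_s\psi(\varepsilon_s)$, and $c_t$ is an entry of $y_tP_{t-1}$. For every fixed $k$ we have $\|c_t\|_k\lesssim1$. It suffices to show, uniformly over the entries, that $E|Q|\ll N_2a\asymp n^{2/5}$.

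Put $\chi(z)=\sum_tE[c_tK_j((z-Z_{t-1})/h_1)]$. By C3, each variable inside this expectation vanishes outside an event of probability at most $Ch_1h_2$. Hölder's inequality gives $|\chi(z)|\le Cn\|c_t\|_k(h_1h_2)^{1-1/k}$ for every $k$. Thus $\chi(z)\lesssim nh_1h_2$.

Fourier inversion separates the two indices:
$$N_1Q=\sum_s\xi_s\chi(Z_s)+\int\hat K_j(\omega)\Big[\sum_s\xi_se^{\iota\omega Z_s/h_1}\Big]\Big[\sum_t\big\{c_te^{-\iota\omega Z_{t-1}/h_1}-E(c_te^{-\iota\omega Z_{t-1}/h_1})\big\}\Big]d\omega.$$
The first term is a martingale sum with $L_2$ norm $\lesssim\sqrt n\,nh_1h_2$. Each bracket has $L_2$ norm $\lesssim\sqrt n$, uniformly in $\omega$. This follows from martingale orthogonality for the first bracket and from (9) for the second. Cauchy–Schwarz, $\hat K_j\in L_1$ and (6) now give
$$E|Q|\lesssim\sqrt n\,h_2+h_1^{-1}\ll n^{2/5}.\qquad\square$$

### Proof of Theorem 2.1

We reuse the local notation for the second stage. Put
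$$x_t=\frac{Z_t-z_0}{h_2},\quad k_t=K(x_t),\quad V_t=(1,x_t)^\top\otimes X_t,\quad \hat V_t=(1,x_t)^\top\otimes\hat X_t,$$
$$b_t=X_t^\top\{g(z_0)+g'(z_0)(Z_t-z_0)-g(Z_t)\}.$$
Only indices with $k_t\ne0$ matter. For these, $b_t\lesssim a$, and Lemma A.4 gives $\hat V_t-V_t\lesssim r$.

Parametrize (4) by $\theta=(\Theta_0-g(z_0),\,h_2\{\Theta_1-g'(z_0)\})$, and write its residual as $\varepsilon_t-d_t$. The loss divided by $N_2$ has the subgradient
$$G(\theta)=-N_2^{-1}\sum_tk_t\hat V_t\psi(\varepsilon_t-d_t).$$
All bounds below are uniform over $\|\theta\|\le a\log n$. Let $\gamma_i$ be the coefficient of $q_{i,t-1}$ in $g(z_0)$. Direct substitution gives
$$d_t-V_t^\top\theta-b_t-\sum_i\gamma_i(\hat q_{i,t-1}-q_{i,t-1})\lesssim rh_2\ll a. \tag{14}$$
In particular, $d_t\lesssim r$.

*Step 1: replacing $\hat V_t$ by $V_t$.* Lemma A.5 with $y_t=k_tx_t^j\psi(\varepsilon_t)$, $j=0,1$, gives
$$N_2^{-1}\sum_tk_t(\hat V_t-V_t)\psi(\varepsilon_t)\ll a.$$
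With probability tending to one, $|\psi(\varepsilon_t-d_t)-\psi(\varepsilon_t)|\le1(|\varepsilon_t|\le\ell r)$. By C1, $E\sum_tk_t1(|\varepsilon_t|\le\ell r)\lesssim N_2r$. So changing $\psi(\varepsilon_t)$ to $\psi(\varepsilon_t-d_t)$ in the last display costs $\lesssim r^2\ll a$. Replacing $\hat V_t$ by $V_t$ in $G$ therefore costs $\ll a$.

*Step 2: linearization.* Let $P_{i,t}$ and $\bar S_i$ be the objects of Lemma A.4 for equation $i$. By (13) and (14), $d_t-v_t^\top\vartheta(Z_{t-1})\ll a$ for the stacked vectors
$$v_t=(V_t,\ b_t/a,\ \gamma_1P_{1,t-1},\dots,\gamma_\kappa P_{\kappa,t-1}),\qquad \vartheta(z)=(\theta,\ a,\ \bar S_1(z),\dots,\bar S_\kappa(z)).$$
The vector $v_t$ is predictable and $\lesssim1$. The function $\vartheta$ is $\lesssim r$, with Lipschitz constant $\lesssim r/h_1$.

Apply Lemma A.3 with $w_t$ an entry of $k_tV_t$, $N=N_2$, $\sigma=\ell r$, $A=1/h_1$ and some $\epsilon\ll a$. The condition $A\le N\sigma$ follows from (6). After division by $N_2$, the error in (12) is
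$$\lesssim\epsilon+r^2+a\sqrt{r/h_1}\ll a.$$
Insert (14) into the linear term $N_2^{-1}\sum_tk_tf_tV_td_t$. The first-stage errors contribute $\ll a$, by Lemma A.5 with $y_t$ an entry of $k_tf_tV_t$. We conclude that
$$G(\theta)-(H_n\theta-S_n)\ll a, \tag{15}$$
where
$$H_n=\frac1{N_2}\sum_tk_tf_tV_tV_t^\top,\qquad S_n=\frac1{N_2}\sum_tk_tV_t\{\psi(\varepsilon_t)-f_tb_t\}.$$

*Step 3: the limit.* Let $\phi$ be Lipschitz with compact support. By (10) and continuity at $z_0$,
$$\frac1{N_2}\sum_t\phi(x_t)f_tX_tX_t^\top\xrightarrow{p}f_z(z_0)\,\Omega^*\int\phi.$$
The same holds without $f_t$ and with $\Omega$ in place of $\Omega^*$. Since $K$ is symmetric,
$$H_n\xrightarrow{p}f_z(z_0)\operatorname{diag}(1,\mu_2)\otimes\Omega^*,$$
and this limit is positive definite.

Taylor's theorem gives $-b_t=\tfrac12h_2^2x_t^2X_t^\top\{g''(z_0)+o(1)\}$, uniformly for $|x_t|\le1$. Hence
$$-\frac1{N_2}\sum_tk_tf_tV_tb_t=\frac{h_2^2}{2}f_z(z_0)\binom{\mu_2}{0}\otimes\Omega^*g''(z_0)+o_p(a).$$

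The martingale differences $a\,k_tV_t\psi(\varepsilon_t)$ have fourth moments summing to $O(na^4)=o(1)$. Their conditional covariances sum to $\tau(1-\tau)N_2^{-1}\sum_tk_t^2V_tV_t^\top$. With $\nu_2=\int x^2K(x)^2dx$, the martingale central limit theorem gives
$$a\sum_tk_tV_t\psi(\varepsilon_t)\xrightarrow{d}\mathcal N\big(0,\ \tau(1-\tau)f_z(z_0)\operatorname{diag}(\nu_0,\nu_2)\otimes\Omega\big).$$

In particular, $\theta^*=H_n^{-1}S_n=O_p(a)$. For each fixed $c>0$, the sphere of radius $ca$ about $\theta^*$ lies in $\{\|\theta\|\le a\log n\}$ with probability tending to one. By (15) and Lemma A.2, every minimizer satisfies
$$\hat\theta=H_n^{-1}S_n+o_p(a).$$
The first block of $\hat\theta$ is $\hat g(z_0)-g(z_0)$. Substituting the limit of $H_n$, the bias expansion and the normal limit above proves the theorem. □
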